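# Posterior characterization of neutral to the right regression models by the product rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the posterior characterization of Riva-Palacio, Leisen and Griffin (2022) for the generalized additive neutral to the right regression model with independent right-censoring. The prior is any vector of completely random measures with no deterministic part and no fixed atoms. The proof is an induction on the sample size in which a censored observation shifts the argument of the Laplace functional and an exact observation differentiates that shift in time. New jumps and ties are the two kinds of term in the product rule. The same identity gives the marginal likelihood and the posterior mean survival function. We use no Poisson or Palm calculus, no sums over partitions and no approximation of the data by intervals. The smoothness and growth assumptions of the original theorem are not needed.

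*Keywords:* Bayesian nonparametrics, Survival Analysis, Completely Random Measures, Conjugacy.

## 1 Introduction

Survival studies rarely observe every event time, so a Bayesian analysis needs a prior that remains tractable under censoring. The neutral to the right (NTR) priors of Doksum (1974) have this property. They model the survival function as $e^{-\mu(0,t]}$ for a completely random measure $\mu$, and they are conjugate for right-censored data (Ferguson and Phadia, 1979). Covariates were added under proportional hazards by Wild and Kalbfleisch (1981) and Kim and Lee (2003). Epifani and Lijoi (2010) and Riva-Palacio and Leisen (2018) used vectors of completely random measures (VCRMs) to model several samples.

Riva-Palacio, Leisen and Griffin (2022), henceforth RLG, combined these extensions in the *generalized additive neutral to the right regression* (GANTR) model. Their main result, Theorem 1, states that the posterior is the law of an exponentially tilted VCRM plus independent jumps at the exact observations.

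The difficulty in results of this kind is that exact observations are events of probability zero, and yet they can be tied. There are several ways of dealing with it. Epifani and Lijoi (2010) and Riva-Palacio and Leisen (2018) condition on small intervals around the observations and pass to a limit, under a differentiability assumption on the Lévy intensity. RLG make an assumption of the same type. Their proof is in a supplement, which we have not consulted and do not use. For a single random measure, Hjort (1990) and Kim (1999) work with cumulative hazards and counting processes; the version in Ghosal and van der Vaart (2017, Theorem 13.15) assumes that the jump intensity is weakly continuous in time. Brück (2025) studies a wider class of priors through conditional distributions of min-infinitely divisible sequences.

The most direct earlier argument that we know is that of James (2002, 2006), also for a single random measure. It passes to the underlying Poisson process, makes an exponential change of measure, and applies a Palm disintegration indexed by the partitions of the sample (James, 2005).

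In this paper we replace these three steps by the product rule for functions of one real variable. The starting point is that
$$
\mathbb E\big[e^{-\mu(g)}\mathbb 1_{\{Y>t\}}\big]=\mathbb E\big[e^{-\mu(g+a\mathbb 1_{(0,t]})}\big] \tag{1}
$$
for a survival time $Y$ with regression vector $a$ and any test function $g$. A formula that holds for every $g$ therefore already contains the effect of one more censored observation, and its derivative in $t$ gives the effect of one more exact observation. We leave the formula unnormalized during the induction and divide only once, at the end.

Adding observations one at a time goes back to Doksum (1974) and Ferguson and Phadia (1979). The shift in (1) is the familiar exponential tilting, which James also uses, and the univariate uncensored form of our likelihood is Lemma 5.2 of James (2006). The posterior formula is due to RLG. Our contribution is the proof, which rests on the elementary identity in Lemma 1.

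Section 2 recalls the Laplace functional of a VCRM and Section 3 describes the model. The results are stated in Section 4, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

Let $\mathbb S=[0,\infty)^d\setminus\{0\}$. We consider vectors $\mu=(\mu_1,\dots,\mu_d)$ of measures on $(0,\infty)$ that are finite on bounded sets. A *test function* is a bounded Borel map $g:(0,\infty)\to[0,\infty)^d$ with bounded support. We write
$$
\mu(g)=\sum_{i=1}^d\int g_i\,\mathrm d\mu_i,\qquad e_g(s,y)=e^{-\langle g(y),s\rangle}\quad (s\in\mathbb S,\ y>0).
$$

**Definition 1.** A *Lévy intensity* is a measure $\nu$ on $\mathbb S\times(0,\infty)$ such that, for all $t>0$,
$$
\nu(\mathbb S\times\{t\})=0\quad\text{and}\quad\int_{\mathbb S\times(0,t]}\min\{\|s\|,1\}\,\nu(\mathrm ds,\mathrm dy)<\infty. \tag{2}
$$
A random vector $\mu$ is a *VCRM with Lévy intensity $\nu$* if, for every test function $g$,
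$$
\mathbb E\big[e^{-\mu(g)}\big]=\exp\Big\{-\int(1-e_g)\,\mathrm d\nu\Big\}. \tag{3}
$$

These are the VCRMs with no deterministic part and no fixed atoms, and one exists for every Lévy intensity (Kingman, 1967; Kallenberg, 2017, Chapter 3).

We also use the uniqueness theorem for Laplace functionals: a finite measure on the space of vectors $\mu$ is determined by its integrals of the functions $e^{-\mu(g)}$. This follows from the monotone class theorem, since these functions are closed under products and generate the $\sigma$-algebra.

## 3 Survival regression model

Fix covariates $X_1,\dots,X_n$, a parameter $\beta$ and nonnegative regression functions $f_1,\dots,f_d$. They enter the model only through the vectors
$$
a_l=\big(f_1(\beta,X_l),\dots,f_d(\beta,X_l)\big)\in[0,\infty)^d.
$$

**Definition 2** (RLG). The survival times $Y_1,\dots,Y_n$ follow a *GANTR model* if $\mu$ is a VCRM with Lévy intensity $\nu$ and, given $\mu$, they are independent with
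$$
\mathbb P[Y_l>t\mid\mu]=e^{-\mu(a_l\mathbb 1_{(0,t]})},\qquad t\ge0.
$$

Censoring is independent in the usual Bayesian sense: the vector $C=(C_1,\dots,C_n)\in(0,\infty]^n$ of censoring times is independent of $(\mu,Y_1,\dots,Y_n)$. The data are $\mathcal D=\{(T_l,J_l)\}_{l=1}^n$, where $T_l=\min\{Y_l,C_l\}$ is almost surely finite and $J_l=\mathbb 1_{\{Y_l\le C_l\}}$. We write $D$ for a generic value of $\mathcal D$.

To an observation $(t,J)$ with regression vector $a$ we attach the function
$$
w^a_{t,J}(s,y)=
\begin{cases}
1-e^{-\langle a,s\rangle} & \text{if } y=t \text{ and } J=1,\\
1 & \text{if } y>t,\\
e^{-\langle a,s\rangle} & \text{otherwise.}
\end{cases}
$$
It can be read as the probability that a jump of size $s$ at time $y$ has the effect on this individual that was observed. For the whole sample we set
$$
W_D=\prod_{l=1}^n w^{a_l}_{T_l,J_l},\qquad E_D=\{T_l:J_l=1\}.
$$
Thus $E_D$ is the set of *distinct* exact observations.

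## 4 Posterior characterization

To describe jumps at given times, we write the Lévy intensity in the following form.

**Condition 1.** We have $\nu(\mathrm ds,\mathrm dy)=\rho_y(\mathrm ds)\,\kappa(\mathrm dy)$, where $\kappa$ is a non-atomic measure that is finite on bounded sets, and $\rho$ is a kernel with $\int\min\{\|s\|,1\}\rho_y(\mathrm ds)<\infty$ for all $y$.

This is no restriction on $\nu$. Such a factorization always exists, by disintegrating $\min\{\|s\|,1\}\,\nu(\mathrm ds,\mathrm dy)$ over its marginal in $y$, and any one may be used. By (2), the integrability of $\rho_y$ can fail only on a $\kappa$-null set, where we may put $\rho_y=0$. Almost surely no survival time falls in that set, because (3) shows that the law of each $Y_l$ on $(0,\infty)$ is absolutely continuous with respect to $\kappa$.

RLG assume that $\nu=\nu(s,\mathrm dy)\,\mathrm ds$, that $\eta_t(s)=\nu(s,(0,t])$ is differentiable at every $t>0$, and that the derivative $\eta'_t(s)$ obeys a growth bound. A monotone, everywhere differentiable function is the integral of its derivative (Rudin, 1987, Theorem 7.21). Their setting is therefore covered by
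$$
\kappa(\mathrm dy)=\mathrm dy,\qquad \rho_y(\mathrm ds)=\eta'_y(s)\,\mathrm ds. \tag{4}
$$

All our results are expressed through one quantity. For a Borel function $V:\mathbb S\times(0,\infty)\to[0,1]$ and a finite set $E\subset(0,\infty)$, let
$$
Q(V,E)=\exp\Big\{-\int(1-V)\,\mathrm d\nu\Big\}\prod_{u\in E}\int V(s,u)\,\rho_u(\mathrm ds).
$$
We call $(V,E)$ *admissible* if all the integrals in this expression are finite. Every pair $(e_gW_D,E_D)$ is admissible, by (2), Condition 1 and the inequalities
$$
1-\prod_i x_i\le\sum_i(1-x_i)\quad(0\le x_i\le1),\qquad 1-e^{-\langle a,s\rangle}\le\max\{\|a\|,1\}\min\{\|s\|,1\}.
$$

The first result gives the joint law of $\mu$ and the data.

**Proposition 1.** *Assume a GANTR model with Condition 1. There is a measure $m$, depending only on $n$, $\kappa$ and the law of $C$, such that*
$$
\mathbb E\big[e^{-\mu(g)}\varphi(\mathcal D)\big]=\int\varphi(D)\,Q(e_gW_D,E_D)\,m(\mathrm dD) \tag{5}
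$$
*for every test function $g$ and every bounded Borel function $\varphi\ge0$.*

Taking $g=0$ shows that $Q(W_D,E_D)$ is the likelihood of $\beta$ and of any parameters of $\rho$. Under (4), this is Proposition 1 of RLG.

We state the posterior in the notation of RLG. Let $T_{(1)}<\dots<T_{(k)}$ be the distinct observed times, with $T_{(0)}=0$ and $T_{(k+1)}=\infty$, and let
$$
I_j^{(e)}=\{l:T_l=T_{(j)},\,J_l=1\},\qquad
\bar h_j^{(e)}=\sum_{l:\,T_l\ge T_{(j)},\,J_l=1}a_l,\qquad
\bar h_j^{(c)}=\sum_{l:\,T_l\ge T_{(j)},\,J_l=0}a_l.
$$

**Theorem 1.** *Assume a GANTR model with Condition 1. The posterior distribution of $\mu$ given $\mathcal D$ is almost surely the distribution of*
$$
\mu^\circ+\sum_{j:\,I_j^{(e)}\ne\varnothing}M_j\,\delta_{T_{(j)}},
$$
*where*

*i) $\mu^\circ$ is a VCRM with Lévy intensity*
$$
\nu^\circ(\mathrm ds,\mathrm dy)=\sum_{j=1}^{k+1}e^{-\langle\bar h_j^{(e)}+\bar h_j^{(c)},\,s\rangle}\,\mathbb 1_{\{T_{(j-1)}<y<T_{(j)}\}}\,\nu(\mathrm ds,\mathrm dy);
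$$

*ii) the random vectors $M_j$ are mutually independent, and the law of $M_j$ is proportional to*
$$
e^{-\langle\bar h_{j+1}^{(e)}+\bar h_j^{(c)},\,s\rangle}\prod_{l\in I_j^{(e)}}\big(1-e^{-\langle a_l,s\rangle}\big)\,\rho_{T_{(j)}}(\mathrm ds),
$$
*a measure whose mass is almost surely positive and finite;*

*iii) $\mu^\circ$ is independent of the family $\{M_j\}$.*

Under (4), this is Theorem 1 of RLG. Their growth bound and their positivity assumption on the $f_i$ are not used. We also recover their Corollary 1.

**Corollary 1.** *In the setting of Theorem 1, the posterior mean survival function of a new individual with regression vector $a^\star$ is*
$$
\mathbb E\big[e^{-\mu(a^\star\mathbb 1_{(0,t]})}\,\big|\,\mathcal D\big]=\frac{Q(W_{\mathcal D}\,w^{a^\star}_{t,0},E_{\mathcal D})}{Q(W_{\mathcal D},E_{\mathcal D})}.
$$

These results rest on the following identity, which involves no probability. It says that the expression for an exact observation is minus the time derivative of the expression for a censored one.

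**Lemma 1.** *Under Condition 1, let $(V,E)$ be admissible, let $a\in[0,\infty)^d$, and put $\kappa_E=\kappa+\sum_{u\in E}\delta_u$. Then, for $t\ge0$,*
$$
Q(V,E)-Q(Vw^a_{t,0},E)=\int_{(0,t]}Q\big(Vw^a_{u,1},E\cup\{u\}\big)\,\kappa_E(\mathrm du).
$$

## 5 Conclusions

The posterior of the GANTR model follows from the Laplace functional (3) and a calculation in one variable. In that calculation, differentiating the exponential factor of $Q$ creates a new fixed jump, and differencing one of the other factors creates a tie with an earlier observation. Patterns of ties never have to be enumerated, and the dimension $d$ plays no role.

No regularity of $\rho_y$ in $y$ is needed, because the derivative is taken in the sense of measures. As with any conditional distribution, the posterior is determined for almost every data set. We have not considered the asymptotic results of RLG or other censoring schemes.

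## Appendix: Proofs

### A.1 Proof of Lemma 1

Put $K=\exp\{-\int(1-V)\,\mathrm d\nu\}$ and
$$
b(y)=\int V(s,y)\big(1-e^{-\langle a,s\rangle}\big)\rho_y(\mathrm ds),\qquad B(t)=\int_{(0,t]}b\,\mathrm d\kappa.
$$
The function $B$ is finite by (2), and continuous because $\kappa$ is non-atomic. For $u\in E$, let
$$
p_u(t)=\int V(s,u)\,w^a_{t,0}(s,u)\,\rho_u(\mathrm ds)=\int V(s,u)\,\rho_u(\mathrm ds)-b(u)\mathbb 1_{\{u\le t\}}.
$$
We have $1-Vw^a_{t,0}=(1-V)+V(1-e^{-\langle a,s\rangle})\mathbb 1_{\{y\le t\}}$. Moreover, $w^a_{t,1}$ differs from $w^a_{t,0}$ only on the $\nu$-null set $\{y=t\}$. Hence
$$
\begin{aligned}
q(t)&:=Q(Vw^a_{t,0},E)=Ke^{-B(t)}\prod_{u\in E}p_u(t),\\
r(t)&:=Q(Vw^a_{t,1},E\cup\{t\})=Ke^{-B(t)}\,b(t)\prod_{u\in E\setminus\{t\}}p_u(t).
\end{aligned}
$$
Now apply the product rule to the right-continuous function $q$.

- On each open interval free of points of $E$, the $p_u$ are constant and $-\mathrm d\,e^{-B}=e^{-B}b\,\mathrm d\kappa$. So $-\mathrm dq=r\,\mathrm d\kappa$ there.
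- At a point $t\in E$, only the factor $p_t$ jumps, and it drops by $b(t)$. So $q(t-)-q(t)=r(t)$.

Thus $-\mathrm dq=r\,\mathrm d\kappa_E$. Integrate over $(0,t]$ and use $q(0)=Q(V,E)$. ∎

### A.2 Proof of Proposition 1

Since $C$ is independent of everything else, we may fix the censoring times and average the resulting measure $m$ over their law at the end. We use induction on $n$. For $n=0$, formula (5) is (3).

Suppose that (5) holds, with a measure $m_n$, for the data $\mathcal D$ on the first $n$ individuals. Let the next individual have survival time $Y$, regression vector $a$, censoring time $c$ and observation $(T,J)$. Fix $g$ and write $V_D=e_gW_D$.

Given $\mu$, the time $Y$ is independent of $\mathcal D$. Also, $g+a\mathbb 1_{(0,t]}$ is a test function, and $e_{g+a\mathbb 1_{(0,t]}}=e_g\,w^a_{t,0}$. The induction hypothesis therefore gives
$$
\mathbb E\big[e^{-\mu(g)}\varphi(\mathcal D)\mathbb 1_{\{Y>t\}}\big]
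=\mathbb E\big[e^{-\mu(g+a\mathbb 1_{(0,t]})}\varphi(\mathcal D)\big]
=\int\varphi(D)\,Q(V_Dw^a_{t,0},E_D)\,m_n(\mathrm dD). \tag{6}
$$
Subtracting this from (5) and applying Lemma 1, we obtain
$$
\mathbb E\big[e^{-\mu(g)}\varphi(\mathcal D)\mathbb 1_{\{Y\le t\}}\big]
=\int\varphi(D)\int_{(0,t]}Q\big(V_Dw^a_{u,1},E_D\cup\{u\}\big)\,\kappa_{E_D}(\mathrm du)\,m_n(\mathrm dD). \tag{7}
$$

Equation (6) with $t=c$ describes the censored outcome $(T,J)=(c,0)$, which is absent if $c=\infty$. Equation (7) with finite $t\le c$ describes the exact outcomes $\{J=1,\,T\le t\}$. In both cases the factor $Q$ equals $Q(e_gW_{D'},E_{D'})$, where $D'$ is $D$ with the new observation appended. Accordingly, define
$$
m_{n+1}(\mathrm dD,\mathrm dT,\mathrm dJ)=m_n(\mathrm dD)\Big[\mathbb 1_{\{c<\infty\}}\,\delta_c(\mathrm dT)\,\delta_0(\mathrm dJ)+\mathbb 1_{\{T\le c\}}\,\kappa_{E_D}(\mathrm dT)\,\delta_1(\mathrm dJ)\Big].
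$$
Then (6) and (7) say that (5) holds for $n+1$ individuals and all functions of the form $\varphi(D)\mathbb 1_{\{J=0\}}$ or $\varphi(D)\mathbb 1_{\{J=1,\,T\le t\}}$. These functions determine the measures on both sides, so (5) holds in general. ∎

### A.3 Proof of Theorem 1 and Corollary 1

By (5) with $g=0$, the data have density $Q(W_D,E_D)$ with respect to $m$. This density is almost surely positive at $\mathcal D$, so each of its finite factors $\int W_{\mathcal D}(s,u)\rho_u(\mathrm ds)$ is too. Wherever the density is positive, put
$$
\Phi_D(g):=\frac{Q(e_gW_D,E_D)}{Q(W_D,E_D)}
=\exp\Big\{-\int(1-e_g)\,W_D\,\mathrm d\nu\Big\}\prod_{u\in E_D}\frac{\int e^{-\langle g(u),s\rangle}\,W_D(s,u)\,\rho_u(\mathrm ds)}{\int W_D(s,u)\,\rho_u(\mathrm ds)}.
$$
Wherever it vanishes, so does $Q(e_gW_D,E_D)$, because $e_g\le1$. Hence (5) reads
$$
\mathbb E\big[e^{-\mu(g)}\varphi(\mathcal D)\big]=\mathbb E\big[\Phi_{\mathcal D}(g)\,\varphi(\mathcal D)\big]. \tag{8}
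$$

By the definition of $W_D$, the measure $W_D\,\nu$ is the intensity $\nu^\circ$ in i), and $W_D(s,T_{(j)})\rho_{T_{(j)}}(\mathrm ds)$ is the measure in ii). So $\Phi_D$ is the product of the Laplace functionals of $\mu^\circ$ and of the jumps $M_j\delta_{T_{(j)}}$. It is therefore the Laplace functional of the law $\Pi_D$ described by i)–iii). The map $D\mapsto\Pi_D$ is measurable by the monotone class theorem, since each $\Phi_D(g)$ is measurable in $D$.

For a Borel set $A$, equation (8) with $\varphi=\mathbb 1_A$ shows that the finite measures $\mathbb P[\mu\in\cdot\,,\ \mathcal D\in A]$ and $\mathbb E[\Pi_{\mathcal D}(\cdot)\mathbb 1_A(\mathcal D)]$ have the same Laplace functional. They are thus equal, and $\Pi_{\mathcal D}$ is the posterior. Corollary 1 is (8) with $g=a^\star\mathbb 1_{(0,t]}$. ∎
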